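\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Discrete States for Stochastic Linear Control Systems]{The Number of Discrete States Needed to Reproduce a Stable Stochastic Linear Control System}
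\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study how many states a probabilistic chain needs in order to reproduce the external behavior of a discrete--time stochastic linear control system. The system is stable, starts in steady state, has bounded inputs and is driven by possibly degenerate Gaussian noise. The chain must match the law of the first $T$ outputs within $\eps T$ in total variation, for every $T$ and every output feedback controller. Once identically zero outputs are discarded, the answer depends on the row rank of the noise transfer matrix on the unit circle. If the rank is full everywhere, the least number of states has exact order $L^r(L/\log L)^{n-r}$, where $L=\log(1/\eps)$ and $n$, $r$ are the orders of the innovation model and of its noise--driven part. If the rank drops at finitely many points, the number is $\eps^{-\kappa}$ up to a power of $L$, where $\kappa=\sum_j m_j(m_j+1)/2$ and the $m_j$ are the sizes of the unit--circle Jordan blocks of the Kalman filter. In both cases some countable chain is exactly equivalent to the system. If the rank is nowhere full, no countable chain approximates the system when $\eps$ is small.
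\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Equivalence notions are useful to the extent that they allow a model to be replaced by a simpler one. For stochastic linear control systems with possibly degenerate Gaussian disturbances, Pola, Manes, van der Schaft and Di Benedetto \cite{Pola} introduced stochastic bisimulation and equivalence of stochastic external behavior, and used them to obtain linear models of lower dimension. Their survey of the field separates two kinds of reduction of a continuous model:
\begin{itemize}
\item reduction to a smaller continuous model, which is the subject of \cite{Pola};
\item reduction to a model with finitely many states, such as the probabilistic chains of \cite{LS}, which is what probabilistic model checking requires.
\end{itemize}

The second kind is usually carried out by gridding the state space, see \cite{AKLP,SA,HSA} and the survey \cite{LSAZ}. For Lipschitz transition densities on a bounded domain of dimension $n$, an error $\eps$ per time step is obtained with order $\eps^{-n}$ cells. This is the cost of one construction. In this paper we ask for the cost of the reduction itself: what is the least number $N(\eps)$ of states of \emph{any} probabilistic chain that has the external behavior of the system, up to an error $\eps$ per step?

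We consider stable systems in steady state with bounded inputs, and we measure the error in total variation, uniformly over output feedback controllers. No nondegeneracy of the noise is assumed. The answer is summarized in Table \ref{Tab}, where $W$ is the transfer matrix from the noise to the output.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|l|l}\hline
Row rank of $W$ on the circle & Least number of states & Exact countable chain\\\hline
full everywhere & $N(\eps)\asymp L^r(L/\log L)^{n-r}$ & exists\\\hline
drops at finitely many points & $\eps^{-\kappa}\lesssim N(\eps)\lesssim\eps^{-\kappa}L^{n}$ & exists\\\hline
nowhere full & $N(\eps)=\infty$ & does not exist\\\hline
\end{tabular}
\medskip
\caption{Theorem \ref{main}, for small $\eps$ and $L=\log(1/\eps)$. Identically zero outputs are discarded.}
\label{Tab}
\end{center}
\end{table}

The first row includes every stable system with nondegenerate measurement noise, and every stable fully observed system with nondegenerate process noise. For these systems the dependence on the precision is polylogarithmic. The second row is caused by degeneracy of the noise. Its exponent $\kappa$ can be as large as $n(n+1)/2$, so that $\eps^{-n}$ states may be far too few.

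The upper bounds rest on a freedom known from stochastic realization theory \cite{Faurre}: part of the output noise can be moved into the state without changing the external behavior. We use this part to conceal a lattice. The logarithmic lower bound compares past and future at one time instant. The polynomial lower bound uses many instants together, and expresses the fact that a chain has to discretize its memory again at every step.

The paper is organized as follows. Section \ref{sec2} fixes the notation. Section \ref{sec3} defines the equivalence notions and states the main result. Exact equivalence is characterized in Section \ref{sec4}. The finite chains are constructed in Section \ref{sec5}, and the lower bounds are proved in Section \ref{sec6}. Section \ref{sec7} discusses earlier work and the origin of the tools. Section \ref{sec8} lists what remains open.

\section{Notation and preliminary definitions}\label{sec2}

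A square matrix is \emph{stable} if its spectral radius is less than one. For $A\in\Real^{n\times n}$ we put $\Reach(A,B)=[B\ AB\ \cdots\ A^{n-1}B]$ and $\Obs(A,C)=\Reach(A^\top,C^\top)^\top$. The total variation distance is $\TV(P,Q)=\sup_X|P(X)-Q(X)|$; for random variables it refers to their laws. We write $a\lesssim b$ or $a=O(b)$ when $|a|\le cb$ with $c$ depending only on the system, and $a\asymp b$ when $a\lesssim b\lesssim a$. The letters $c,c'$ denote positive constants of this kind, which may change between occurrences.

Let $\varphi$ be the standard normal density and let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal in $L^2(\varphi)$. We use the following classical facts, where $g'$ is standard normal; see \cite{Janson}, and \cite{Indritz} for the inequality in (H1).
\begin{itemize}
\item[(H1)] $h_j(x)=\E(x+\mathrm{i}g')^j/\sqrt{j!}$ and $|h_j(x)|\le e^{x^2/4}$.
\item[(H2)] The Fourier transform of $h_j\varphi$ has modulus $|\omega|^je^{-\omega^2/2}/\sqrt{j!}$.
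\item[(H3)] $\|h_j\|_{L^4(\varphi)}\le3^{j/2}$.
\item[(H4)] For $0\le\rho<1$, the density of $\rho x+\sqrt{1-\rho^2}\,g'$ relative to $\varphi$ is $\sum_j\rho^jh_j(x)h_j$.
\end{itemize}

We also use the Cameron--Martin theorem \cite{Janson}. Let $\gamma$ be the law of a centered Gaussian sequence $y$, and let $\chi$ belong to the closed linear span of its entries. Then the translate of $\gamma$ by $(\E[\chi y(t)])_t$ has density $\exp(\chi-\frac12\E\chi^2)$ relative to $\gamma$. This translation adds $\E[\chi\chi']$ to each element $\chi'$ of the span.

\section{Equivalence notions and main result}\label{sec3}

We consider the system
\begin{equation}\label{sys}
\Sigma:\left\{
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Gw(t),\\
y(t)&=Cx(t)+Dw(t),
\end{aligned}\right.
\qquad t\ge0,
\end{equation}
where $y(t)\in\Real^p$ and the $w(t)$ are independent standard normal vectors. The following assumptions hold throughout:
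\begin{itemize}
\item $A$ is stable;
\item the inputs take values in a closed Euclidean unit ball $U$;
\item $x(0)$ is independent of $w$ and has the stationary law for zero input.
\end{itemize}
The matrices $G$ and $D$ are arbitrary. Independent process and measurement noises, as in \cite{Pola}, are obtained by stacking them into $w$. A \emph{controller} is a sequence of Borel maps that determine $u(t)\in U$ from $y(0),\dots,y(t)$.

\begin{definition}
A \emph{probabilistic chain} $\Mcal$ consists of a finite or countable set $S$, an initial distribution on $S$, a law $\mathsf{E}(s)$ on $\Real^p$ for each $s\in S$, and distributions $\mathsf{T}(s,y,u)$ on $S$ that are Borel in $(y,u)$. In state $s(t)$ the chain draws $y(t)$ from $\mathsf{E}(s(t))$, receives $u(t)$, and draws $s(t+1)$ from $\mathsf{T}(s(t),y(t),u(t))$.
\end{definition}

Thus $s(t)$ is the whole memory of the chain. If the outputs are replaced by finitely many labels and the inputs are restricted to a finite set, a finite chain becomes an ordinary partially observed Markov decision process on $S$ with labelled transitions.

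\begin{definition}\label{defN}
Let $d_T(\Sigma,\Mcal)$ be the supremum, over all controllers, of the total variation distance between the laws of $(y(0),\dots,y(T-1))$ in $\Sigma$ and in $\Mcal$. We say that $\Sigma$ and $\Mcal$ have \emph{equivalent external behavior} if $d_T(\Sigma,\Mcal)=0$ for all $T$. We denote by $N(\eps)$ the least cardinality of a finite chain such that
\[
d_T(\Sigma,\Mcal)\le\eps T\qquad\text{for all }T\ge1,
\]
with $N(\eps)=\infty$ if there is none.
\end{definition}

For such a chain, every output specification of horizon $T$ has the same probability in both models up to $\eps T$, under each controller. The optimal probabilities therefore agree up to $\eps T$ as well.

Two consequences of the definitions will be used in the lower bounds. First, if the input sequence is drawn at random in advance, $d_T$ bounds the distance between the joint laws of the inputs and the first $T$ outputs. Second, if this input is zero from time $t$ on, then in a chain the outputs from time $t$ on are conditionally independent of all that precedes them, given $s(t)$.

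The outputs of $\Sigma$ lie in $\mathcal{Y}=\im D+C\im\Reach(A,[B\ G])$. Projecting the outputs of a chain onto $\mathcal{Y}$, and averaging $\mathsf{T}$ conditionally on the projection, does not increase $d_T$. We therefore assume, without loss of generality, that $\mathcal{Y}=\Real^p$.

\begin{definition}
Let $W(\zeta)=D+C(\zeta I-A)^{-1}G$. The system is \emph{regular} if $W$ has rank $p$ over the field of rational functions, and \emph{singular} otherwise.
\end{definition}

We recall the innovation model of a regular system.

\begin{proposition}\label{innov}
Let $\Sigma$ be regular. After an invertible linear change of the output, $\Sigma$ has under every controller the same output law as a system
\begin{equation}\label{inn}
z(t+1)=Az(t)+Bu(t)+Ke(t),\qquad y(t)=Cz(t)+e(t),\qquad z(t)\in\Real^n,
\end{equation}
with new matrices $A,B,C$ and the following properties.
\begin{itemize}
\item[(a)] $A$ is stable, $(A,C)$ is observable and $(A,[B\ K])$ is reachable.
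\item[(b)] The $e(t)$, $t\in\Z$, are independent $\Ncal(0,I_p)$ and $z(0)=\sum_{k\ge0}A^kKe(-k-1)$. In the two--sided stationary solution with zero input, $z(t)$ is a function of $(y(\tau))_{\tau<t}$.
\item[(c)] The eigenvalues of $F=A-KC$ lie in the closed unit disk. Those on the circle are exactly the points of the circle where $\rank W<p$.
\item[(d)] Let $\Real^n=X_s\oplus X_c$ be the spectral splitting of $F$ into the eigenvalues inside and on the circle. The subspace $\Gcal=\im\Reach(A,K)=\im\Reach(F,K)$ is $F$--invariant and contains $X_c$.
\end{itemize}
\end{proposition}

\begin{proof}
In the two--sided stationary solution of \eqref{sys} with zero input, put $z(t)=\E[x(t)\mid y(\tau),\tau<t]$ and $e(t)=y(t)-Cz(t)$. Then $e$ is the innovation of $y$, and $z(t+1)=Az(t)+Ke(t)$ for a constant gain $K$. Adding the forced response gives \eqref{inn}.

The spectral density $WW^*$ is rational with determinant not identically zero, so $\log\det WW^*$ is integrable. For such a process the innovation covariance is nonsingular, and the transfer matrix $W_0(\zeta)=I+C(\zeta I-A)^{-1}K$ from $e$ to $y$ is outer; in particular $\det W_0\ne0$ for $|\zeta|>1$, see \cite[Ch.~4]{LP}. Rescale the output so that $\cov e(t)=I_p$, restrict to the reachable subspace and factor out its unobservable part. This gives (a) and (b).

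Property (c) follows from $\det W_0(\zeta)=\det(\zeta I-F)/\det(\zeta I-A)$ and from $WW^*=W_0W_0^*$ on the circle. Feedback does not change a reachable subspace, and $F$ and $A$ induce the same stable map on $\Real^n/\Gcal$. This gives (d).
\end{proof}

For a regular system, $A,B,C$ will from now on refer to \eqref{inn}. Note that
\begin{equation}\label{filter}
z(t+1)=Fz(t)+Ky(t)+Bu(t).
\end{equation}
Let $m_1,m_2,\dots$ be the sizes of the complex Jordan blocks of $F$ on the unit circle, conjugate blocks being counted separately. Besides the order $n$ of \eqref{inn}, we need
\[
r=\dim\Gcal,\qquad n_c=\sum_jm_j,\qquad\kappa=\sum_j\frac{m_j(m_j+1)}2 .
\]
We can now state the main result.

\begin{theorem}\label{main}
Let $\Sigma$ be as in \eqref{sys}: stable, in steady state, with inputs in $U$ and with $\mathcal{Y}=\Real^p$. Put $L=\log(1/\eps)$.
\begin{itemize}
\item[(i)] Some probabilistic chain has external behavior equivalent to $\Sigma$ if and only if $\Sigma$ is regular. If $\Sigma$ is singular, then $N(\eps)=\infty$ for all small $\eps$.
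\item[(ii)] If $\rank W(\zeta)=p$ for all $|\zeta|=1$, then, as $\eps\to0$,
\[
N(\eps)\asymp L^r\Big(\frac{L}{\log L}\Big)^{n-r}.
\]
\item[(iii)] If $\Sigma$ is regular and $\rank W(\zeta)<p$ for some $|\zeta|=1$, then $\kappa\ge1$ and, as $\eps\to0$,
\[
\eps^{-\kappa}\lesssim N(\eps)\lesssim\eps^{-\kappa}L^{r-n_c/2}\Big(\frac{L}{\log L}\Big)^{n-r}.
\]
\end{itemize}
The lower bounds use only open--loop inputs.
\end{theorem}

Part (i) is proved in Propositions \ref{sing} and \ref{exact}. Parts (ii) and (iii) follow from Propositions \ref{upper}, \ref{lowlog} and \ref{lowpoly}, together with Proposition \ref{innov}(c).

\begin{example}
Suppose that the measurement noise is independent of the process noise and has covariance $\Psi>0$. Then $WW^*\ge\Psi$ on the circle, and (ii) applies however degenerate the process noise is.
\end{example}

\begin{example}
In \eqref{sys} let $y=x\in\Real^d$, $GG^\top>0$ and $\det A\neq0$. The Kalman gain is $A$, so $F=0$ and $n=r=d$. Hence $N(\eps)\asymp(\log(1/\eps))^d$.
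\end{example}

\begin{example}\label{exdiff}
Let $y$ be the $m$--th difference of scalar white noise, so that $W(\zeta)=(1-\zeta^{-1})^m$ and $B=0$. Here $n=r=m$ and $\det(\zeta I-F)=(\zeta-1)^m$. Since $(F,K)$ is reachable from one input, $F$ has a single Jordan block. Hence $N(\eps)=\eps^{-m(m+1)/2+o(1)}$. For $W(\zeta)=(1-a\zeta^{-1})^m$ with fixed $0<a<1$, part (ii) gives $N(\eps)\asymp L^m$.
\end{example}

\section{Conditions for exact equivalence}\label{sec4}

\subsection{Singular systems}

\begin{proposition}\label{sing}
If $\Sigma$ is singular, there is $T$ such that $d_T(\Sigma,\Mcal)=1$ for every chain $\Mcal$.
\end{proposition}

\begin{proof}
Some nonzero polynomial row vector annihilates $W$. Hence the zero--input output satisfies a nontrivial relation $\sum_{i=0}^qa_iy(i)=0$ almost surely, with row vectors $a_i$. Take $q$ minimal, so that $a_q\ne0$.

If $q\ge1$, then $a_qy(q)$ has positive variance, by minimality and stationarity. Use the zero input and put $\tau=q$, $V=a_qy(q)$ and $V'=-\sum_{i<q}a_iy(i)$.

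If $q=0$, then $a_0W=0$. Since $\mathcal{Y}=\Real^p$, we have $a_0CA^kB\ne0$ for some $k$. Take $u(0)$ uniform on $U$ and later inputs zero, and put $\tau=k+1$, $V=a_0y(\tau)$ and $V'=a_0CA^kBu(0)$.

In both cases $V=V'$ almost surely in $\Sigma$, and this variable has no atoms. In a chain, $V$ and $V'$ are independent given $s(\tau)$. Let $\mathcal{A}$ be the countable set of all atoms of the conditional laws of $V$. The event $\{V=V'\notin\mathcal{A}\}$ has probability zero in the chain and one in $\Sigma$. Take $T=\tau+1$.
\end{proof}

\subsection{Regular systems}

\begin{lemma}\label{dict}
There is a countable family of bounded continuous functions $b_s\ge0$ on $\Real^n$ such that every continuous $b\ge0$ is a pointwise sum $\sum_s\alpha_sb_s$ with $\alpha_s\ge0$. If $b$ is Borel in a parameter, so are the $\alpha_s$.
\end{lemma}

\begin{proof}
Take the multilinear hat functions of all the grids $2^{-k}\Z^n$, $k\ge0$. Let $b^{(k)}$ be the sum of the hats of level $k$, each multiplied by the minimum of $b$ on its support. Then $b^{(k)}\to b$ pointwise. When $b^{(k)}$ is expanded in hats of level $k+1$, the coefficient of each hat is an average of minima of $b$ over sets containing its support. So $b^{(k+1)}-b^{(k)}$ has nonnegative coefficients, and summing these differences proves the claim.
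\end{proof}

\begin{proposition}\label{exact}
If $\Sigma$ is regular, some chain has external behavior equivalent to $\Sigma$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the law of the zero--input output $(y(t))_{t\ge0}$. The states of the chain will be laws having a density relative to $\gamma$.

\emph{Step 1: a statistic of the future.} We claim that there is a random vector $\chi=\chi(y)\in\Real^n$, with entries in the closed linear span of $y$, such that
\begin{equation}\label{chi}
\E[y(t)\chi^\top]=CA^t,\qquad t\ge0 .
\end{equation}
By orthogonal projection it suffices to find, for each $x$, a linear functional of $(z(0),e)$ whose covariance with $y(t)$ is $CA^tx$. For $x\in\Gcal$, take a functional of $z(0)$, whose covariance matrix has image $\Gcal$. For $x\in X_s$, take $\sum_{t\ge0}(CF^tx)^\top e(t)$ and use $A^t=F^t+\sum_{\tau<t}A^{t-1-\tau}KCF^\tau$. Since $\Gcal+X_s=\Real^n$, the claim follows.

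\emph{Step 2: one time step.} Put $y'=(y(t+1))_{t\ge0}$, $\chi'=\chi(y')$ and $\bar G=\E[z(1)y(0)^\top]$. Since $\E[y'(t)y(0)^\top]=CA^t\bar G$, the vector $e'=y(0)-\bar G^\top\chi'$ is independent of $y'$. It is nondegenerate. Indeed, by stationarity and the Schur determinant formula,
\[
\det\cov\big(y(0)\mid y(1),\dots,y(T)\big)=\det\cov\big(y(T)\mid y(0),\dots,y(T-1)\big)\ge1,
\]
and the left side tends to $\det\cov e'$. By \eqref{chi}, $\chi-A^\top\chi'$ is uncorrelated with $y'$, so it is a linear function of $e'$. Hence $\chi=M_1y(0)+M_2\chi'$ for constant matrices $M_1,M_2$.

Let $\mathcal{D}$ be the set of probability laws $b(\chi)\gamma$ with $b\ge0$ continuous. Under such a law, the density of $(y(0),y')$ relative to the product of Lebesgue measure and $\gamma$ is
\[
b\big(M_1y(0)+M_2\chi'\big)\,f\big(y(0)-\bar G^\top\chi'\big),
\]
where $f$ is the density of $e'$. So the conditional law of $y'$ given $y(0)$ belongs to $\mathcal{D}$ almost surely. By \eqref{chi} and the Cameron--Martin theorem, translation by $(CA^tx)_t$ turns a density $b(\chi)$ into
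\[
b(\chi-Jx)\exp\big(x^\top\chi-\tfrac12x^\top Jx\big),\qquad J=\cov\chi .
\]
Thus $\mathcal{D}$ is also invariant under these translations.

\emph{Step 3: the chain.} Let $S$ consist of the indices in Lemma \ref{dict} with $\int b_s(\chi)\,d\gamma>0$, and let $\gamma_s$ be the normalization of $b_s(\chi)\gamma$. Every element of $\mathcal{D}$ is a mixture of the $\gamma_s$. Define $\mathsf{E}(s)$ as the law of $y(0)$ under $\gamma_s$. To define $\mathsf{T}(s,v,u)$, take the law of $y'$ under $\gamma_s$ given $y(0)=v$, translate it by $(CA^tBu)_t$, and use the weights of its mixture decomposition. Where the density of $y(0)$ vanishes, use a fixed state. The initial distribution is given by the weights of $\gamma$.

Under any controller, the chain started at $s$ produces the law of
\[
y(t)=y^0(t)+\sum_{\tau<t}CA^{t-1-\tau}Bu(\tau),\qquad y^0\sim\gamma_s .
\]
This follows by induction on the horizon. Given $y(0)$, the input $u(0)$ is fixed, and the later outputs obey the same formula with $y^0$ replaced by $(y^0(t+1)+CA^tBu(0))_t$. The law of this sequence is the mixture with weights $\mathsf{T}(s,y(0),u(0))$, and the induction hypothesis applies to each component. Averaging over the initial state replaces $\gamma_s$ by $\gamma$, which gives $\Sigma$.
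\end{proof}

\section{Model reduction}\label{sec5}

In this section $\Sigma$ is regular. The subscripts $s$ and $c$ denote components along $X_s$ and $X_c$. By Proposition \ref{innov}(d), $\Gcal=(\Gcal\cap X_s)\oplus X_c$. We choose coordinates in $X_s$ whose first $r_s=r-n_c$ axes span $\Gcal\cap X_s$. There are $n-r$ remaining axes.

\subsection{Some technical lemmas}

The first lemma replaces a normal variable by a bounded variable on a prescribed lattice.

\begin{lemma}\label{quad}
There are absolute constants $\beta,c$ with the following property. For every integer $k\ge1$, every $0<\delta\le1/(\beta\sqrt k)$ and every $a\in\Real$, there is a random variable $g$ with values in $(a+\delta\Z)\cap[-\beta\sqrt k,\beta\sqrt k]$, whose law is Borel in $a$, such that
\[
\TV(bg+g',\,bg_0+g')\le cb\Big(\frac{b}{\sqrt{1+b^2}}\Big)^k\qquad\text{for all }b\ge0 .
\]
Here $g_0,g'$ are standard normal and $g,g_0,g'$ are independent.
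\end{lemma}

\begin{proof}
In this proof $c$ is absolute and does not depend on $\beta\ge1$. Let $\mu$ give mass $\delta\varphi(x)$ to each point $x$ of the stated set. Let $j\le2k$. By Poisson summation, (H2) and the inequality $|\omega|^j/\sqrt{j!}\le2^{j/2}e^{\omega^2/4}$, the sum of $\delta h_j\varphi$ over all of $a+\delta\Z$ differs from $\int h_j\varphi$ by at most
\[
2^k\sum_{l\ne0}e^{-\pi^2l^2\beta^2k}.
\]
By (H1), the points with $|x|>\beta\sqrt k$ contribute at most $ce^{-\beta^2k/8}$.

For $i,j\le k$, the polynomial $h_ih_j$ has degree at most $2k$ and, by (H3), norm at most $3^k$ in $L^2(\varphi)$. Expanding it in Hermite polynomials shows that the matrix $\Gamma=(\int h_ih_j\,d\mu)_{0\le i,j\le k}$ satisfies
\[
\|\Gamma-I\|\le c^ke^{-\beta^2k/8}.
\]
For large $\beta$ this is at most $1/2$, for all $k$. Put $f=\sum_{j\le k}(\Gamma^{-1})_{0j}h_j$. Then $\int f\,d\mu=1$ and $\int h_jf\,d\mu=0$ for $1\le j\le k$.

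On the support of $\mu$, the identity in (H1) gives $|h_j|\le(2\beta\sqrt k)^j/\sqrt{j!}\le(4\beta)^k$ for $j\le k$. Hence $|f-1|\le(c\beta)^ke^{-\beta^2k/8}$ there. Fix $\beta$ so that this is at most one for all $k$. Then $f\mu$ is a probability law bounded by $2\mu$, and we let $g$ have this law.

We have $\E h_j(g)=0$ for $1\le j\le k$, and $|\E h_j(g)|\le2\int e^{x^2/4}d\mu\le c$ for all $j$. Put $\rho=b/\sqrt{1+b^2}$. By (H4), the density of $(bg+g')/\sqrt{1+b^2}$ relative to $\varphi$ differs from one, in $L^2(\varphi)$, by at most $c\rho^{k+1}/\sqrt{1-\rho^2}=cb\rho^k$.
\end{proof}

The second lemma produces a state perturbation that is invisible at the output. Given $0<\sigma\le1$, put $\sigma_i=1$ for $i\le r_s$ and $\sigma_i=\sigma$ for $i>r_s$.

\begin{lemma}\label{hide}
There are positive definite matrices $P,Q,R$ and a matrix $H$ with the following properties, where the constants do not depend on $\sigma$.
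\begin{itemize}
\item[(i)] Let $d(0)\sim\Ncal(0,P)$, $\xi(t)\sim\Ncal(0,Q)$ and $\eta(t)\sim\Ncal(0,R)$ be independent, and let
\begin{equation}\label{dsys}
d(t+1)=F_sd(t)+H\eta(t)+\xi(t),\qquad\hat e(t)=C_sd(t)+\eta(t).
\end{equation}
Then the $\hat e(t)$ are independent $\Ncal(0,I_p)$. If instead $d(0)=0$, then $(\hat e(0),\dots,\hat e(T-1))$ has covariance at least $I/2$ for every $T$.
\item[(ii)] $R\le I$, and the $i$--th row of $H$ is $O(\sigma_i^2)$.
\item[(iii)] Each of $P$ and $Q$ can be written as $VV^\top$, where $V$ is upper triangular with columns $v_i$ satisfying $|v_i|\lesssim\sigma_i\lesssim V_{ii}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a small constant $\theta>0$ put $\Delta=\theta\diag(\sigma_i^2)$ and
\begin{gather*}
P=\sum_{t\ge0}F_s^t\Delta(F_s^t)^\top,\qquad R=I-C_sPC_s^\top,\\
H=-F_sPC_s^\top R^{-1},\qquad Q=\Delta-HRH^\top.
\end{gather*}
The operator $\mathcal{O}:v\mapsto(C_sF_s^tv)_{t\ge0}$ is bounded into $\ell^2$. For small $\theta$ we have $\mathcal{O}P\mathcal{O}^\top\le I/2$, and in particular $I/2\le R\le I$.

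The span of the first $r_s$ axes is $F_s$--invariant. Hence the $i$--th rows of $P$, $F_sP$ and $H$ are $O(\theta\sigma_i^2)$, which gives (ii). The $(i,j)$ entry of $HRH^\top$ is then $O(\theta^2\sigma_i^2\sigma_j^2)$. We fix $\theta$ so small that $Q\ge\Delta/2$.

Both $P$ and $Q$ are bounded, are at least $\Delta/2$, and have entries $O(\sigma^2)$ outside the leading block of size $r_s$. Write the upper triangular factor of either one in blocks $V_{11},V_{12},V_{22}$. The eigenvalues of $V_{22}V_{22}^\top$ are of order $\sigma^2$, and $V_{12}V_{22}^\top=O(\sigma^2)$. So $V_{12}$ and $V_{22}$ are $O(\sigma)$. Moreover $V_{ii}^2$ is the conditional variance of coordinate $i$ given the later coordinates, which is at least $\Delta_{ii}/2$. This proves (iii).

If $d(t)\sim\Ncal(0,P)$ is independent of the earlier values of $\hat e$, then so is the pair $(d(t+1),\hat e(t))$, and
\begin{gather*}
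\cov\hat e(t)=I,\qquad\cov d(t+1)=F_sPF_s^\top+\Delta=P,\\
\cov(d(t+1),\hat e(t))=F_sPC_s^\top+HR=0 .
\end{gather*}
Induction gives the first assertion of (i). Setting $d(0)=0$ subtracts $\mathcal{O}P\mathcal{O}^\top$ from the covariance of $\hat e$, which gives the second.
\end{proof}

\subsection{Construction of the chain}

Let $\eps$ be small and let $\lambda_0$ be a large constant, to be fixed below. Put
\[
k=\lceil\lambda_0L/\log L\rceil,\qquad\sigma=k^{-1/2},\qquad
k_i=\begin{cases}\lceil\lambda_0L\rceil,&i\le r_s,\\ k,&i>r_s.\end{cases}
\]
We treat the two components of the state differently.

\emph{Sampling in $X_s$.} Let $\Lambda_s=\prod_i\delta_i\Z$ with $\delta_i=c\sigma_i/\sqrt{k_i}$. The constant is chosen so that $\delta_i/V_{ii}\le1/(\beta\sqrt{k_i})$ for both factors $V$ of Lemma \ref{hide}(iii). Given $x\in X_s$, we form
\[
x+\sum_iv_ig_i
\]
by drawing the $g_i$ in decreasing order of $i$. Coordinate $i$ of this sum involves only $g_i$ and the variables already drawn. We draw $g_i$ from Lemma \ref{quad}, with order $k_i$, spacing $\delta_i/V_{ii}$, and the offset that puts this coordinate in $\delta_i\Z$. The result lies in $\Lambda_s$. We denote it by $\mathrm{Samp}_P(x)$ or $\mathrm{Samp}_Q(x)$, according to the factor used. The displacement $\sum_iv_ig_i$ is $O(\sqrt L)$, and its last $n-r$ coordinates are $O(\sigma\sqrt k)=O(1)$.

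\emph{Rounding in $X_c$.} A real Jordan basis $(f_i)$ of $X_c$ satisfies
\begin{equation}\label{height}
|F^tf_i|\lesssim(t+1)^{j_i-1},\qquad\sum_ij_i=\kappa,
\end{equation}
where $j_i\ge1$ is the position of $f_i$ in its chain. Let $\Lambda_c=\sum_i\eps^{j_i}\Z f_i$. The operation $\mathrm{Round}$ moves each coordinate to one of its two neighboring lattice values, with probabilities that preserve the mean. Each call uses fresh independent uniform variables.

\emph{The lattice chain.} The chain $\Mcal_\infty$ has states $(a,a')\in\Lambda_s\times\Lambda_c$. It is initialized by drawing $z(0)$ as in \eqref{inn} and putting $a(0)=\mathrm{Samp}_P(z_s(0))$ and $a'(0)=\mathrm{Round}(z_c(0))$. It evolves by
\begin{equation}\label{chain}
\begin{aligned}
y(t)&=C_sa(t)+C_ca'(t)+\eta(t),\qquad\eta(t)\sim\Ncal(0,R),\\
a(t+1)&=\mathrm{Samp}_Q\big(F_sa(t)+K_sy(t)+B_su(t)+H\eta(t)\big),\\
a'(t+1)&=\mathrm{Round}\big(F_ca'(t)+K_cy(t)+B_cu(t)\big).
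\end{aligned}
\end{equation}
This is a probabilistic chain, because $\eta(t)$ is determined by the state and $y(t)$.

\subsection{Error and size}

\begin{proposition}\label{upper}
If $\Sigma$ is regular, then $N(\eps)\lesssim\eps^{-\kappa}L^{r-n_c/2}(L/\log L)^{n-r}$ for small $\eps$.
\end{proposition}

\begin{proof}
It suffices to obtain a chain of this size with $d_T\lesssim\eps T$, since $\eps$ can then be divided by a constant. We may assume $T\le1/\eps$. Fix a controller.

Along a run of $\Mcal_\infty$, define $z(t)$ from $z(0)$ by \eqref{filter}, and put $d=a-z_s$ and $d'=a'-z_c$. Then $d$ obeys \eqref{dsys}, where $d(0)$ and $\xi(t)$ are now the sampling displacements. The vector $d'(t+1)-F_cd'(t)$ is a rounding error, as is $d'(0)$. With $\hat e$ as in \eqref{dsys},
\begin{equation}\label{yres}
y(t)=Cz(t)+C_cd'(t)+\hat e(t).
\end{equation}
Let $\Omega$ collect $z(0)$ and all the uniform variables used for rounding. The values $z(t)$ and $d'(t)$ are functions of $\Omega$ and of the outputs before time $t$. By \eqref{yres}, the first $T$ outputs are therefore a fixed function of $(\Omega,\hat e(0),\dots,\hat e(T-1))$.

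\emph{Step 1: the sampling error.} At most $nT$ of the variables $g_i$ enter $d(0),\dots,d(T-1)$. List them in the order in which they are drawn. Consider the intermediate models in which an initial part of the list is drawn as prescribed and the rest consists of independent standard normal variables. If all are normal, then by Lemma \ref{hide}(i) the sequence $\hat e$ is standard white noise independent of $\Omega$.

Two consecutive models differ in one variable $g$, which enters some $d(t)$ along a vector $v_i$. Condition on $\Omega$ and on everything drawn before $g$. The values of $\hat e$ before time $t$ are then fixed, and
\[
(\hat e(t),\dots,\hat e(T-1))=\text{a fixed vector}+g\,o+Z,\qquad o=(C_sF_s^lv_i)_{0\le l<T-t}.
\]
Here $Z$ is Gaussian, is independent of $g$ and has the same law in both models. Its covariance is at least $I/2$, by Lemma \ref{hide}(i). If $o=0$ the two laws agree. Otherwise $Z$ is the sum of $g'o/(\sqrt2|o|)$, with $g'$ standard normal, and an independent remainder. The displayed vector is thus a randomized function of $bg+g'$, where $b=\sqrt2|o|\lesssim\sigma_i$.

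By Lemma \ref{quad}, the distance between the two models is at most $ce^{-c'k_i}$ if $i\le r_s$, and at most $(c/\sqrt k)^k$ if $i>r_s$. These constants do not depend on $\lambda_0$. We fix $\lambda_0$ so that both bounds are at most $\eps$ for small $\eps$. Consequently, replacing $\hat e$ by white noise independent of $\Omega$ changes the law of $(\Omega,y(0),\dots,y(T-1))$ by at most $n\eps T$.

\emph{Step 2: the rounding error.} Make this replacement. Given $\Omega$ and the earlier outputs, $y(t)$ has law $\Ncal(Cz(t)+C_cd'(t),I)$. In \eqref{inn}, with unused uniform variables adjoined, it has law $\Ncal(Cz(t),I)$. By the chain rule, the relative entropy of the first model with respect to the second is $\frac12\sum_{t<T}\E|C_cd'(t)|^2$.

The rounding errors are martingale differences, and their $i$--th coordinates are bounded by $\eps^{j_i}$. By \eqref{height},
\[
\sum_{t<T}\E|d'(t)|^2\lesssim\sum_{t<T}\sum_i\eps^{2j_i}(t+1)^{2j_i-1}\lesssim\sum_i(\eps T)^{2j_i}\lesssim(\eps T)^2 .
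\]
Pinsker's inequality and Step 1 show that the laws of $(z(0),y(0),\dots,y(T-1))$ in $\Mcal_\infty$ and in \eqref{inn} are within $O(\eps T)$.

\emph{Step 3: truncation.} In \eqref{inn}, $z(t)$ is the sum of a stationary Gaussian vector in $\Gcal$ and a bounded forced response. So, except with probability $O(\eps T)$,
\[
|z(t)|\lesssim\sqrt L\quad\text{and}\quad\mathrm{dist}(z(t),\Gcal)\lesssim1\qquad\text{for all }t<T .
\]
By Step 2 the same holds in $\Mcal_\infty$. There we also have $|\eta(t)|\lesssim\sqrt L$ for all $t<T$, except with probability $O(\eps T)$.

On this event $H\eta(t)+\xi(t)$ is $O(\sqrt L)$, and its last $n-r$ coordinates are $O(\sigma^2\sqrt L+1)=O(1)$. Since $F_s$ is stable and leaves the span of the first $r_s$ axes invariant, $d(t)$ obeys the same two bounds. Finally, \eqref{height} gives $|d'(t)|\lesssim\sum_i(\eps T)^{j_i}\lesssim1$.

Thus, except with probability $O(\eps T)$, the states before time $T$ lie in a box that depends on neither $T$ nor the controller. Its sides and the lattice spacings have the following orders:
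\[
\begin{array}{l|c|c}
\text{coordinates}&\text{side}&\text{spacing}\\\hline
\text{first $r-n_c$ of }X_s&\sqrt L&1/\sqrt L\\
\text{last $n-r$ of }X_s&1&(\log L)/L\\
\text{the $n_c$ of }X_c&\sqrt L&\eps^{j_i}
\end{array}
\]
Redirect all initial mass and all transitions outside the box to a fixed state inside it. This changes $d_T$ by $O(\eps T)$. Counting the lattice points in the box gives the stated size.
\end{proof}

\section{Minimality}\label{sec6}

In this section $\Sigma$ is regular, $n\ge1$, and $\Mcal$ is an arbitrary chain with $N$ states such that $d_T(\Sigma,\Mcal)\le\eps T$ for all $T$. For $n=0$ the output is white noise and one state suffices.

\subsection{The logarithmic bound}

\begin{lemma}\label{biorth}
For every integer $k\ge1$ and $0<\alpha\le1$ there are Borel functions $f_0,\dots,f_{k-1}$ supported in $[0,\alpha]$ such that $\int f_j(\theta)e^{\mathrm{i}l\theta}d\theta=\delta_{jl}$ for $0\le j,l<k$, and $|f_j|\le(c/\alpha)^k$ with $c$ absolute.
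\end{lemma}

\begin{proof}
For $\theta_0\in[0,\alpha/k)$ put $\theta_q=\theta_0+q\alpha/k$, $0\le q<k$. Let $f_j(\theta_q)$ be $k/\alpha$ times the coefficient of $\zeta^j$ in the $q$--th Lagrange polynomial for the nodes $e^{\mathrm{i}\theta_q}$. Interpolating $\zeta^l$ and integrating over $\theta_0$ gives the identity. The numerator of a Lagrange polynomial has coefficients of modulus at most $2^{k-1}$. Its denominator has modulus at least
\[
(\alpha/2k)^{k-1}q!\,(k-1-q)!\ge(\alpha/4k)^{k-1}(k-1)!\ge(\alpha/4)^{k-1}e^{-k}.
\]
The bound follows.
\end{proof}

\begin{proposition}\label{lowlog}
For small $\eps$ we have $N\gtrsim L^r(L/\log L)^{n-r}$.
\end{proposition}

\begin{proof}
Use coordinates $x=(x',x'')\in\Real^r\times\Real^{n-r}$ with $\Gcal=\{x''=0\}$. For zero input, the covariance of $\E[z(\tau)\mid y(0),\dots,y(\tau-1)]$ tends to that of $z(0)$ as $\tau\to\infty$, by Proposition \ref{innov}(b). Fix $\tau\ge n$ such that it has image $\Gcal$.

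Take $u(0),\dots,u(\tau-1)$ independent and uniform on $U$, and later inputs zero. We call the inputs and outputs before time $\tau$ the past. In \eqref{inn}, let $X$ be the conditional mean of $z(\tau)$ given the past. It is a linear function of the past, and it is the sum of a Gaussian vector with support $\Gcal$ and an independent bounded forced response. By reachability, the $x''$--component of the latter is a surjective linear image of the uniform law on $U^\tau$. Hence $X$ has a density $\varrho$ with
\[
\varrho(x',x'')\gtrsim e^{-c|x'|^2}\qquad\text{for }x''\in[0,\alpha_0]^{n-r},
\]
for some constant $0<\alpha_0\le1$. Applying a left inverse of $\Obs(A,C)$ to $(y(\tau),\dots,y(\tau+n-1))$ gives a statistic $Z=X+\Xi$, where $\Xi\sim\Ncal(0,\Gamma)$ is independent of the past.

For a small constant $\lambda_1$, put $k_i=\lfloor\lambda_1L\rfloor$ for $i\le r$ and $k_i=\lfloor\lambda_1L/\log L\rfloor$ for $i>r$. Apply Lemma \ref{biorth} with $k=k_i$, taking $\alpha=1$ for $i\le r$ and $\alpha=\alpha_0/\sqrt{k_i}$ for $i>r$. Call the resulting functions $f^{(i)}_l$. For each multi--index $j$ with $0\le j_i<k_i$, put $\omega_j=(j_i/\sqrt{k_i})_i$ and
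\[
a_j(x)=\frac1{\varrho(x)}\prod_{i=1}^n\frac{f^{(i)}_{j_i}(x_i/\sqrt{k_i})}{\sqrt{k_i}},\qquad
b_j(x)=\exp\big(\mathrm{i}\,\omega_j^\top x+\tfrac12\omega_j^\top\Gamma\omega_j\big),
\]
with $a_j=0$ where the product vanishes. In $\Sigma$ we have $\E[b_l(Z)\mid X]=e^{\mathrm{i}\omega_l^\top X}$, so the matrix $(\E[a_j(X)b_l(Z)])_{j,l}$ is the identity. Moreover $\sup|a_j|\cdot\sup|b_l|\lesssim e^{c\lambda_1L}$, with $c$ independent of $\lambda_1$. Fix $\lambda_1$ so that $c\lambda_1\le1/2$.

Now form the same matrix in $\Mcal$, using the same functions $X$ and $Z$ of the inputs and outputs. Since $d_{\tau+n}\lesssim\eps$, each entry changes by $O(\sqrt\eps)$. The matrix has size $\prod_ik_i\lesssim L^n$, so for small $\eps$ it is diagonally dominant and hence invertible. On the other hand, $X$ and $Z$ are independent given $s(\tau)$, so the matrix is a sum of $N$ matrices of rank at most one. Thus $N\ge\prod_ik_i$.
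\end{proof}

\subsection{The polynomial bound}

Given its states at several times, a chain produces independent output segments. The next lemma shows that such a law cannot rely on cancellation between segments to keep a quadratic form small. Split the coordinates of a Euclidean space into segments. For a quadratic form $q$, let $q_\diamond$ be the sum of its restrictions to the segments, that is, its block--diagonal part.

\begin{lemma}\label{mix}
Let $q$ be positive definite and let $P$ be a law with $0<\int q\,dP<\infty$. Let $Q$ be a mixture of at most $J$ laws, under each of which the segments are independent. If $\TV(P,Q)\le1/100$, then there are $J$ translates of the ellipsoid $\{q_\diamond\le800\int q\,dP\}$ whose union has $P$--measure at least $1/2$.
\end{lemma}

\begin{proof}
Put $a=100\int q\,dP$. By Markov's inequality, $Q(q>a)\le2/100$. Draw a component of the mixture, and then two independent samples $Y,Y'$ from it. With $\Delta=Y-Y'$, the event $q(\Delta)>4a$ has probability at most $4/100$.

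The law of $\Delta$ does not change when its segments are multiplied by independent random signs. For a fixed $\Delta$, let $V$ be the value of $q$ after this operation. Then $\E V=q_\diamond(\Delta)$ and $\E V^2\le3(\E V)^2$. By the Paley--Zygmund inequality, $V\ge q_\diamond(\Delta)/2$ with probability at least $1/12$. Hence $q_\diamond(\Delta)>8a$ has probability at most $48/100$.

For each component, fix a value of $Y'$ at which the conditional probability of this event is at most its average. The ellipsoids $\{q_\diamond\le8a\}$ centered at these values cover $Q$--measure at least $52/100$, and so $P$--measure at least $1/2$.
\end{proof}

\begin{proposition}\label{lowpoly}
For small $\eps$ we have $N\gtrsim\eps^{-\kappa}$.
\end{proposition}

\begin{proof}
Use the zero input and the horizon $T=\lfloor1/(100\eps)\rfloor$. Let $P$ and $Q$ be the laws of the first $T$ outputs of \eqref{inn} and of $\Mcal$. Place $M\asymp T$ adjacent segments of length $n$ inside $[T/3,2T/3]$. The remaining times form two outer segments. Conditioning on the states at the $M+1$ boundaries shows that Lemma \ref{mix} applies with $J=N^{M+1}$. We construct a form $q$ with small mean whose block--diagonal part has a large determinant.

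\emph{Step 1: functionals with small variance.} Consider a Jordan block of $F$ of size $m$ with eigenvalue $\lambda$, $|\lambda|=1$. Choose a left Jordan chain of complex row vectors such that
\[
\ell_iF=\lambda(\ell_i+\ell_{i-1}),\qquad1\le i\le m,\qquad\ell_0=0 .
\]
Taken over all such blocks, these rows restrict to a basis of the complexified dual of $X_c$.

For $0\le j<m$, let $\phi_j$ be a smooth function supported in $[1/6,5/6]$ and equal to $x^j/j!$ on $[1/4,3/4]$. Write $\nabla a(t)=a(t-1)-a(t)$ and put
\[
a_j(t)=T^m\phi_j(t/T),\qquad\psi_j(t)=\lambda^{-t}\sum_{i=1}^m(\nabla^{i-1}a_j)(t)\,\ell_i .
\]
For large $T$ these sequences vanish near both ends of the horizon. Substitution gives
\begin{equation}\label{adj}
\psi_j(t-1)-\psi_j(t)F=\lambda^{1-t}(\nabla^ma_j)(t)\,\ell_m=O(1).
\end{equation}
Define
\[
q(y)=\sum_{t<T}|y(t)|^2+\sum_\psi\Big|\sum_{t<T}\psi(t)Ky(t)\Big|^2,
\]
where $\psi$ runs over the $n_c$ sequences obtained from all the blocks. By \eqref{filter} and summation by parts, in \eqref{inn} we have
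\[
\sum_t\psi(t)Ky(t)=\sum_t\big(\psi(t-1)-\psi(t)F\big)z(t).
\]
The stationary process $z$ has a bounded spectral density. Together with \eqref{adj}, this gives $\int q\,dP\lesssim T$.

\emph{Step 2: the determinant.} Let $I$ be an inner segment with last time $\tau$. For $y$ supported on $I$, put $\mathcal{C}y=\sum_{t\in I}F^{\tau-t}Ky(t)$. The map $\mathcal{C}$ does not depend on the position of $I$, and its image is $\Gcal\supseteq X_c$. So the $n_c$ rows $\ell_i\mathcal{C}$ are linearly independent.

By \eqref{adj}, $\psi(t)=\psi(\tau)F^{\tau-t}+O(1)$ on $I$, whence
\[
\sum_{t\in I}\psi(t)Ky(t)=\psi(\tau)\mathcal{C}y+O(|y|).
\]
Furthermore,
\[
(\nabla^{i-1}a_j)(\tau)=T^{m-i+1}\big((-1)^{i-1}\phi_j^{(i-1)}(\tau/T)+O(1/T)\big).
\]
The $m\times m$ matrix $((-1)^{i-1}\phi_j^{(i-1)}(\tau/T))$ is triangular and bounded, with diagonal entries $\pm1$. Its inverse stays bounded after a perturbation of order $1/T$. Therefore, for $y$ supported on $I$,
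\[
q(y)\gtrsim|y|^2+\sum_{\text{blocks}}\ \sum_{i=1}^mT^{2(m-i+1)}|\ell_i\mathcal{C}y|^2 .
\]
The right side is given by the Hermitian matrix $\Theta=I+\Pi^*\Delta^2\Pi$, where $\Pi$ has the rows $\ell_i\mathcal{C}$ and $\Delta$ is diagonal with $\det\Delta=T^\kappa$. We have
\[
\det\Theta=\det(I+\Delta\Pi\Pi^*\Delta)\ge T^{2\kappa}\det(\Pi\Pi^*).
\]
On real vectors the form has matrix $(\Theta+\bar\Theta)/2$, whose determinant is at least $\det\Theta$ by concavity of $\log\det$. On the outer segments $q(y)\ge|y|^2$. Hence $\det q_\diamond\ge(cT^{2\kappa})^M$.

\emph{Step 3: counting.} Given $z(0)$, the map from $(e(t))_{0\le t<T}$ to $(y(t))_{0\le t<T}$ has Jacobian one. So the density of $P$ is at most one. In dimension $pT$, the ellipsoid of Lemma \ref{mix} has volume at most $c^T(\det q_\diamond)^{-1/2}$, by Step 1. The lemma and Step 2 now give
\[
\tfrac12\le N^{M+1}c^T\,T^{-\kappa M}.
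\]
Since $M\asymp T$, we conclude that $N\gtrsim T^{\kappa M/(M+1)}\gtrsim T^\kappa$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Connection with related literature}\label{sec7}

\textit{Relations between states and grid abstractions.} The equivalences of \cite{Pola} pair a state of one model with a state of the other, and a grid pairs a state with its cell. The chain of Section \ref{sec5} represents a state by a distribution, a point of view also taken in \cite{HKK}. This difference accounts for the gain in Theorem \ref{main}(ii).

To see this, add to $z(0)$ in \eqref{inn} a mean $\bar z$ ranging over the unit ball. The proof of Proposition \ref{upper} is unchanged, and one chain serves all $\bar z$ through its initial distribution. Suppose instead that each $\bar z$ must be matched by a single initial state. By observability, the laws of the first $n$ outputs for two means $\bar z,\bar z'$ are at distance at least $c|\bar z-\bar z'|$. Means that share a state are thus within $O(\eps)$ of each other, and at least $c\eps^{-n}$ states are needed.

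The abstractions of \cite{AKLP,SA,HSA} offer something that ours do not: their state can be tracked alongside the original system and used for feedback. In Definition \ref{defN} the controller sees the outputs, and the state of the chain is hidden.

\medskip
\textit{Stochastic realization theory.} Lemma \ref{hide} is an instance of Faurre's parametrization of the noise covariances that produce a given spectrum \cite{Faurre,LP}. Bounding the size of a hidden Markov model by the rank of a past--future matrix, as in Proposition \ref{lowlog}, is classical, see \cite{Anderson}. Approximation of finite--valued processes by hidden Markov models of a given size is studied in \cite{FGS}.

The closest antecedents of Proposition \ref{exact} are the latent discrete chain that Kendall and Montana \cite{KM} associate with a Markov transition density, and the exact simulation of continuous random vectors from a discrete common variable by Li and El Gamal \cite{LE}. Lemma \ref{dict} is a decomposition of the same kind. We apply it to a statistic of the future, which accommodates inputs, feedback and state dynamics that have no transition density.

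\medskip
\textit{Gaussian mixtures and lattices.} The orders $L$ and $L/\log L$ are known in the static problem of approximating a one--dimensional Gaussian mixture by a finite one, see \cite{MWY}. The use of moment matching and Hermite expansions in Lemma \ref{quad} follows \cite{WV}. Markov chains with matched conditional moments are constructed in \cite{FT}, and the coordinatewise sampler follows the scheme of Klein \cite{Klein}. The new point in Theorem \ref{main}(ii) is that one time--invariant chain attains these orders for all horizons and all controllers, with exponents given by the Kalman decomposition.

\medskip
\textit{Common information.} Lemma \ref{mix} is in the spirit of converse bounds for Wyner's common information of several variables, see \cite{LE,YT}. The reason for using many segments is visible in Example \ref{exdiff} with $m=1$. There the covariance matrix of $T$ outputs has determinant $T+1$, so the mutual information between two adjacent stretches of length $T$ is $\frac12\log T+O(1)$. A single cut thus suggests $\eps^{-1/2}$ states, whereas the true number is $\eps^{-1+o(1)}$.

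\section{Conclusions and outlook}\label{sec8}

For stable Gaussian linear control systems in steady state with bounded inputs, we characterized exact equivalence to a countable probabilistic chain and estimated the least size of a finite chain with error $\eps$ per step. The order is exact when the noise transfer matrix has full row rank on the unit circle. When the rank drops at isolated points, the power of $\eps$ is exact, but our bounds differ by a power of $\log(1/\eps)$ that we have not determined.

The constants depend on the system and may grow quickly with its dimension, so the results concern the dependence on the precision. Unstable systems, and deterministic initial states under degenerate noise, are not covered. It would also be of interest to know how the second and third rows of Table \ref{Tab} change when only finitely many labels of the output are observed.

\end{document}
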